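# The Exact Fraction of a Rank-One Matrix That a Restricted Isometry Dictionary Can Capture with o(n²) Terms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The projections in matching pursuit can be approximated by sorting inner products when the dictionary has the restricted isometry property (RIP). This simplification has been proposed for low-rank matrix recovery, and we determine how far it can go. Consider dictionaries of $n\times n$ matrices, of any finite size, with RIP constant $\delta$ at order $tk$, where $\delta\in(0,1)$ and $t\ge2$ are fixed and $k=o(n^2)$. The largest fraction of the energy of rank-one matrices that $k$ atoms of such a dictionary can capture tends to
$$\frac{2\delta}{2\delta+t(1-\delta)},$$
both in the worst case and on average. At order $2k$ the limit is $\delta$. The same method shows that, for any Gaussian vector, the mean squared $k$-term error in such a dictionary is at least a constant times the error of principal component analysis with $O(k)$ components. We find the optimal constant as the number of components per atom grows.

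Keywords: Matching pursuit, Restricted isometry property, Low-rank matrices, Nonlinear approximation

## 1. Introduction

Many recovery problems in compressed sampling take the form
$$\min_x \ell(x)\quad\text{subject to}\quad x=D\alpha,\ \ \|\alpha\|_0\le k. \tag{1}$$
Here $\ell$ is a loss function, and the columns $d_1,\dots,d_N\in\mathbb R^m$ of the dictionary $D$ are called atoms. Whatever the loss and the algorithm, the error in recovering a signal $x$ through (1) is at least
$$\sigma_k(x)=\min_{\|\alpha\|_0\le k}\|x-D\alpha\|.$$
Throughout, $\|\cdot\|$ is the Euclidean norm, or the Frobenius norm for matrices.

Greedy methods for (1) descend from CoSaMP [2], [3]. Kien, Minh and Cuong [1] simplify one of them for finite dictionaries with RIP, and single out low-rank matrix recovery as an application. The usual dictionary for that problem consists of all unit rank-one matrices and does not have RIP. The question is therefore whether some other dictionary has RIP and makes low-rank matrices approximately sparse. Such a dictionary would reduce low-rank recovery to sparse recovery.

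Counting arguments, such as those of [6], [7], bound the error in terms of the number of atoms. They do not answer this question, since a net of $e^{O(n)}$ atoms already approximates every unit rank-one matrix with $k=1$. Gribonval and Nielsen [8] relate RIP to nonlinear approximation with redundant frames. Elbrächter and Petersen [9] prove lower bounds for dictionaries with a Riesz-type condition.

The closest earlier result known to us is due to Litvak and Tikhomirov [10, Proposition 7.1]. For an orthonormal basis and a centered Gaussian vector with covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, it gives
$$\mathbb E\,\sigma_k(X)^2\ge\tfrac1{20}\sum_{j>2k}\lambda_j.$$
Later work on the related Mallat–Zeitouni conjecture [11] also concerns orthonormal bases. An RIP dictionary can have exponentially many atoms, and its best coefficients are not inner products. This article treats all such dictionaries and finds the sharp constant.

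## 2. Matching pursuit with an RIP dictionary

We say that $D$ satisfies $\mathrm{RIP}(s,\delta)$ if
$$(1-\delta)\|\alpha\|^2\le\|D\alpha\|^2\le(1+\delta)\|\alpha\|^2\quad\text{whenever }\|\alpha\|_0\le s. \tag{2}$$
As in [1], the atoms need not have norm exactly one.

An iteration of gradient matching pursuit has three steps:

1. Select the $2k$ atoms whose span captures most of the gradient.
2. Minimize $\ell$ over the span of these atoms and the current ones.
3. Prune the minimizer to $k$ atoms.

For the rank-one dictionary, steps 1 and 3 are singular value decompositions [5]. The DRMP algorithm of [1] uses inner products instead and assumes (2) with $s=4k$. Giryes and Needell [4, Lemma 4.1] had shown that, under RIP, selection by inner products keeps a fraction $(1-\delta)/(1+\delta)$ of the optimal projected energy.

The contraction factor $\varphi$ stated in [1] is given by
$$\varphi^2=2\,\frac{1+\delta}{(1-\delta)^2}\,\frac{\tau_k^+\big((1+\delta)\tau_{2k}^+-(1-\delta)\tau_{2k}^-\big)}{(\tau_{4k}^-)^2},$$
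where $\tau^+$ and $\tau^-$ are the restricted smoothness and convexity constants of $\ell$. Each smoothness constant is at least each convexity constant, so $\varphi^2\ge4\delta(1+\delta)/(1-\delta)^2$. Hence $\varphi<1$ requires
$$\delta<2/\sqrt3-1<0.155. \tag{3}$$
Every iterate is a combination of at most $k$ atoms. A lower bound on $\sigma_k$ therefore applies to DRMP and to any modification that keeps this form of output.

## 3. The limit of RIP dictionaries

From now on, $k\ge1$ and $s\ge2k$ are integers and $\delta\in(0,1)$. Put
$$t=\frac sk,\qquad b=\frac{2\delta}{t(1-\delta)},\qquad \theta=\frac b{1+b}=\frac{2\delta}{2\delta+t(1-\delta)}.$$

**Theorem 1.**

(a) Let $D$ be any finite dictionary in $\mathbb R^{n\times n}$ satisfying $\mathrm{RIP}(s,\delta)$. If $u,v$ are independent and uniform on the unit sphere of $\mathbb R^n$, then
$$\mathbb E\,\sigma_k(uv^T)^2\ge1-\theta-C_\delta\,(k/n^2)^{1/5},$$
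where $C_\delta$ depends only on $\delta$.

(b) Fix $\delta$ and $t$, and let $n\to\infty$. Suppose that either $r=1$ and $k=o(n^2)$, or $kr=o(n)$. Then there are finite dictionaries in $\mathbb R^{n\times n}$ satisfying $\mathrm{RIP}(s,\delta)$ for which
$$\sigma_k(X)^2\le(1-\theta+o(1))\|X\|^2$$
uniformly over all matrices $X$ of rank at most $r$.

Thus the best captured fraction for rank-one matrices has the same limit $\theta$ for $k=1$, for $k=n$ and for $k=n^2/\log n$. Some restriction on $k/n^2$ is necessary, because the standard basis captures at least a fraction $k/n^2$ of every matrix.

Part (a) has two consequences for recovery.

- For $t=4$ we have $\theta=\delta/(2-\delta)$, and (3) gives $\theta<0.085$. Whenever the contraction condition of [1] holds and $k/n^2$ is below an absolute constant, every iterate of DRMP has mean squared error above $0.91$ on the unit-norm signal $uv^T$.
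- The sharp RIP condition for $\ell_1$ recovery is $\delta<\sqrt{1-1/t}$ [12]. It implies $b<2\delta(1+\delta)<4$, so $\theta<4/5$. For fixed $t\ge2$ and $\delta$ in this range, and $k=o(n^2)$, more than a fifth of the energy is still lost on average for large $n$.

**Theorem 2.** Let $D$ be any finite dictionary in $\mathbb R^m$ satisfying $\mathrm{RIP}(s,\delta)$. Let $X$ be a Gaussian vector with covariance eigenvalues $\lambda_1\ge\dots\ge\lambda_m$. For every $1\le K\le m$,
$$\mathbb E\,\sigma_k(X)^2\ge\big(1-\theta-C_\delta(k/K)^{1/4}\big)\sum_{j=1}^m\min(\lambda_j,\lambda_K).$$
In particular, for $\varepsilon>0$ and $K\ge(C_\delta/\varepsilon)^4k$,
$$\mathbb E\,\sigma_k(X)^2\ge(1-\theta-\varepsilon)\sum_{j>K}\lambda_j.$$
For no choice of $k,s,\delta,K$ does the last inequality hold for all $m,D,X$ with a factor larger than $1-\theta$.

Both lower bounds come from Lemma 1 below, which applies to any signal that is a polynomial in Gaussian variables. Examples include matrices of any rank and tensors with Gaussian factors.

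## 4. Proof of the theorems

**Lemma 1.** Let $D$ satisfy $\mathrm{RIP}(s,\delta)$. Let the coordinates of $X$ be polynomials of degree at most $p$ in finitely many independent standard Gaussian variables, and let $\Sigma\ne0$ be the covariance matrix of $X$. Then
$$\mathbb E\,\sigma_k(X)^2\ge\left[1-\theta-C_{\delta,p}\left(\frac{k\|\Sigma\|_{\rm op}}{\operatorname{tr}\Sigma}\right)^{1/(p+3)}\right]\operatorname{tr}\Sigma.$$

For the constructions, let $\mathcal M$ be a set of unit vectors in $\mathbb R^m$. We call a matrix $A$ with columns $A_1,\dots,A_N\in\mathbb R^m$, $N\ge s$, an *$\varepsilon$-skeleton* of $\mathcal M$ if:

(i) $\|A\alpha\|\le(1+\varepsilon)\sqrt s\,\|\alpha\|$ for every $s$-sparse $\alpha$;

(ii) every $x\in\mathcal M$ lies within $\varepsilon$ of $\frac1k\sum_{i\in S}A_i$ for some set $S$ of $k$ indices.

**Lemma 2.** Fix $\delta$ and $t$. Suppose a sequence of sets $\mathcal M\subset\mathbb R^m$ has $o(1)$-skeletons with $s\log(eN/s)=o(m)$. Then there are dictionaries satisfying $\mathrm{RIP}(s,\delta)$ with $\sigma_k(x)^2\le1-\theta+o(1)$ uniformly on $\mathcal M$.

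**Lemma 3.** Fix $t$, and let $\sqrt n<k=o(n^2)$. The unit rank-one $n\times n$ matrices have $o(1)$-skeletons with $s\log(eN/s)=o(n^2)$.

We first deduce the theorems from these lemmas.

**Proof of Theorem 1.** (a) Let $X=gh^T$, with $g,h$ independent standard Gaussian vectors in $\mathbb R^n$. Then $p=2$, and $\Sigma$ is the identity on $\mathbb R^{n^2}$. The matrix $X/\|X\|$ has the law of $uv^T$ and is independent of $\|X\|$. Hence $\mathbb E\sigma_k(X)^2=n^2\,\mathbb E\sigma_k(uv^T)^2$, and Lemma 1 applies.

(b) If $\mathcal M$ has an $\varepsilon$-net of $Q$ unit vectors, repeating each of them $s$ times gives an $\varepsilon$-skeleton with $N=sQ$. Property (i) follows from the triangle inequality. For unit matrices of rank at most $r$, one can take $Q\le(9/\varepsilon)^{(2n+1)r}$ [13, Lemma 3.1]. If $kr=o(n)$ and $\varepsilon\to0$ slowly enough, then $s\log(eQ)=o(n^2)$, and Lemma 2 applies.

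This includes the case $r=1$, $k\le\sqrt n$. For $r=1$ and $k>\sqrt n$, combine Lemmas 2 and 3. ∎

**Proof of Theorem 2.** We may assume $\lambda_K>0$. Write $X=X'+X''$ as a sum of independent Gaussian vectors, where the covariance of $X''$ has the same eigenvectors as that of $X$ and has eigenvalues $\min(\lambda_j,\lambda_K)$. This covariance has operator norm $\lambda_K$ and trace at least $K\lambda_K$. Condition on $X'$ and apply Lemma 1 with $p=1$. The lemma allows a nonzero mean, so the lower bound follows.

For optimality, let $X$ be standard Gaussian on a $J$-dimensional subspace of $\mathbb R^m$, with $J>K$. The unit sphere of this subspace has $\varepsilon$-nets of size at most $(3/\varepsilon)^J$. As $m\to\infty$, the net construction and Lemma 2 give $\mathbb E\sigma_k(X)^2\le(1-\theta+o(1))J$. Since $\sum_{j>K}\lambda_j=J-K$, it remains to take $J$ large. ∎

The lemmas rest on two claims. The first uses Maurey's sampling argument, as in Oliveira's transfer lemma [14]. Using both sides of (2) gives the constant we need.

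**Claim 1.** If $D$ satisfies $\mathrm{RIP}(s,\delta)$, then every $z\in\mathbb R^N$ satisfies
$$\|Dz\|^2\le(1+\delta)\|z\|^2+\frac{2\delta}s\|z\|_1^2.$$

*Proof.* Assume $z\neq0$. Let $\zeta$ equal $\|z\|_1\operatorname{sgn}(z_i)e_i$ with probability $|z_i|/\|z\|_1$, so that $\mathbb E\zeta=z$. Put
$$V=\mathbb E\|\zeta-z\|^2\le\|z\|_1^2,\qquad V'=\mathbb E\|D(\zeta-z)\|^2.$$
The difference of two independent copies of $\zeta$ is 2-sparse, so $V'\ge(1-\delta)V$. The average of $s$ independent copies is $s$-sparse, so
$$\|Dz\|^2+V'/s\le(1+\delta)(\|z\|^2+V/s).$$
Combining the two inequalities proves the claim. ∎

The second claim bounds sparse sums of random rank-one matrices. Adamczak, Litvak, Pajor and Tomczak-Jaegermann [15, Theorem 5.1] bound such sums for general subexponential vectors, up to a constant factor. Here the leading constant must be close to one.

**Claim 2.** Let $Z_i=g_ih_i^T$, $1\le i\le N$, where all $g_i,h_i$ are independent standard Gaussian vectors in $\mathbb R^n$. Let $s\le N$, $L=\log(N/s)$ and $0<\varepsilon<1$. With probability at least $3/4$, every $s$-sparse $\alpha$ satisfies
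$$\Big\|\sum_i\alpha_iZ_i\Big\|\le(1+\varepsilon)L\|\alpha\|_1+\Big(C_\varepsilon\sqrt s+2\max_i\|Z_i\|\Big)\|\alpha\|.$$

*Proof.* Put $\nu=1/(1+\varepsilon)$. If $W$ is a fixed matrix with $\|W\|\le1$ and singular values $\omega_l$, rotation invariance gives
$$\mathbb Ee^{\nu|\langle W,Z_i\rangle|}\le2\prod_l(1-\nu^2\omega_l^2)^{-1/2}\le2(1-\nu^2)^{-1/2}=:M.$$

Call a nonzero vector $z\in\mathbb Z^N$ *admissible* if it is $s$-sparse and $\|z\|_1\le2s$. List its support as $i_1,\dots,i_j$ by decreasing $|z_i|$, breaking ties by index. Define
$$Y_l=\sum_{a\le l}z_{i_a}Z_{i_a},\qquad w_l=\frac{|\langle Y_{l-1},Z_{i_l}\rangle|}{\|Y_{l-1}\|},$$
with $w_l=0$ if $Y_{l-1}=0$. Successive conditioning gives $\mathbb E\exp(\nu\sum_{l\le j}w_l)\le M^j$.

The number of admissible vectors with $j$ nonzero entries is
$$\binom Nj2^j\binom{2s}j\le\big(4e^{2+L}(s/j)^2\big)^j.$$
Let $c=\log(20e^2M)$. By Markov's inequality and a union bound, outside an event of probability at most $\sum_{j\ge1}5^{-j}=1/4$, every admissible vector satisfies
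$$\nu\sum_{l\le j}w_l\le j\Big(L+c+2\log\frac sj\Big)\le\sum_{l\le j}\Big(L+c+2\log\frac sl\Big). \tag{4}$$

Fix an outcome for which (4) holds. The restriction of $z$ to an initial segment of its list is admissible and has the same $w_l$. So (4) holds for every partial sum. Summation by parts against the nonincreasing weights $|z_{i_l}|$, followed by Cauchy–Schwarz and $\sum_{l\le s}\log^2(s/l)\le2s$, yields
$$\sum_l|z_{i_l}|w_l\le(1+\varepsilon)L\|z\|_1+C'_\varepsilon\sqrt s\,\|z\|. \tag{5}$$

Put $P_l=\sum_{a\le l}|z_{i_a}|w_a$ and $Q_l=(\sum_{a\le l}z_{i_a}^2\|Z_{i_a}\|^2)^{1/2}$. Then $\|Y_l\|\le P_l+Q_l$ by induction, because
$$\begin{aligned}\|Y_l\|^2&\le(\|Y_{l-1}\|+|z_{i_l}|w_l)^2+z_{i_l}^2\|Z_{i_l}\|^2\\&\le P_l^2+2P_lQ_{l-1}+Q_l^2\le(P_l+Q_l)^2.\end{aligned}$$
Together with (5), this gives
$$\Big\|\sum_iz_iZ_i\Big\|\le(1+\varepsilon)L\|z\|_1+\Big(C'_\varepsilon\sqrt s+\max_i\|Z_i\|\Big)\|z\|. \tag{6}$$

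Finally, scale $\alpha$ so that $\|\alpha\|=\sqrt s$. Round each noninteger coordinate at random to an adjacent integer, preserving its mean. The result $z$ is admissible or zero, $\|z\|\le2\|\alpha\|$, and $\mathbb E\|z\|_1=\|\alpha\|_1$. Jensen's inequality and (6) prove the claim. ∎

**Proof of Lemma 1.** We divide the atoms according to how often they are used. Frequent atoms correlate too weakly with $X$ to matter. Rare atoms have rapidly varying coefficients, and RIP turns this variation into approximation error. The use of hypercontractivity for functions of small support goes back to Kahn, Kalai and Linial [17].

*Gaussian tools.* Let $g$ be the underlying Gaussian vector. Write $F_j$ for the degree-$j$ Hermite component of a function $F(g)$. The operator
$$T_\rho F(g)=\mathbb E_{g'}F\big(\rho g+\sqrt{1-\rho^2}\,g'\big),$$
with $g'$ an independent copy of $g$, is self-adjoint and multiplies $F_j$ by $\rho^j$. We use two forms of Nelson's hypercontractive inequality for scalar functions [16, Chapter 5]:
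$$\|T_\rho f\|_{L^2}\le\|f\|_{L^{1+\rho^2}}\quad(0\le\rho\le1), \tag{7}$$
$$\|f\|_{L^q}\le(q-1)^{p/2}\|f\|_{L^2}\quad(\deg f\le p,\ q\ge2). \tag{8}$$
If $\tilde g=\rho^2g+\sqrt{1-\rho^4}\,g'$, then
$$\mathcal E_\rho(F):=\mathbb E\|F\|^2-\mathbb E\|T_\rho F\|^2=\tfrac12\mathbb E\|F(g)-F(\tilde g)\|^2.$$

*Setup.* Normalize $\operatorname{tr}\Sigma=1$, and write $\lambda=\|\Sigma\|_{\rm op}$ and $\mu=1-\delta$. Put
$$L=(k\lambda)^{-1/(p+2)},\qquad\eta=\frac{2\log L}L.$$
By enlarging $C_{\delta,p}$, we may assume that $k\lambda$ is small enough that $L\ge3$ and $\eta\le1/(2p)$. Then $1/L\le\eta$. Set $\rho=\sqrt{1-\eta}$. Constants in $O(\cdot)$ depend only on $\delta$ and $p$.

Let $\alpha(g)$ be the coefficient vector of a best $k$-term approximation of $X(g)$, taking the first optimal support in a fixed order. It is measurable, and $\mu\|\alpha\|^2\le\|X\|^2$. Put
$$Y=D\alpha,\qquad\bar X=X-\mathbb EX,\qquad\Delta^2=\mathbb E\|X-Y\|^2.$$
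We may assume $\Delta\le1$, and then $\mathbb E\|Y-\mathbb EY\|^2\le4$. By orthogonality, $\Delta^2\ge\Delta_1^2+\Delta_2^2$, where
$$\Delta_1^2=\mathbb E\Big\|\bar X-\sum_{j=1}^pY_j\Big\|^2,\qquad\Delta_2^2=\sum_{j>p}\mathbb E\|Y_j\|^2.$$
Since $\bar X$ has components only in degrees $1,\dots,p$,
$$1=\mathbb E\|\bar X\|^2\le\Delta_1+\mathbb E\langle\bar X,D\alpha\rangle. \tag{9}$$

The vectors $\alpha(g)-\alpha(g')$ and $\alpha(g)-\alpha(\tilde g)$ are $2k$-sparse. Applying (2) to them, and using $1-\rho^{2j}\le p\eta$ for $j\le p$, gives
$$\sum_i\operatorname{Var}\alpha_i\le\frac4\mu,\qquad\mu\,\mathcal E_\rho(\alpha)\le\mathcal E_\rho(Y)\le\Delta_2^2+4p\eta. \tag{10}$$

Let $\pi_i=\mathbb P(\alpha_i\ne0)$, so that $\sum_i\pi_i\le k$. Since $(\mathbb E\alpha_i)^2\le\pi_i\mathbb E\alpha_i^2$, we have
$$\mathbb E\alpha_i^2\le2\operatorname{Var}\alpha_i\quad\text{if }\pi_i\le\tfrac12. \tag{11}$$
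Call $i$ *frequent* if $\pi_i>e^{-L}$ and *rare* otherwise. Split $\alpha=\beta+\gamma$ into its frequent and rare coordinates.

*Frequent atoms.* The polynomial $f_i=\langle\bar X,d_i\rangle$ has mean zero and $\mathbb Ef_i^2\le2\lambda$. If $e^{-L}<\pi_i\le1/2$, then Hölder's inequality and (8) with $q=L+1$ give
$$\mathbb E\big[f_i^2\mathbf 1_{\alpha_i\ne0}\big]\le2\lambda L^p\pi_i^{1-2/q}\le2e^2\lambda L^p\pi_i.$$
By Cauchy–Schwarz and (11),
$$(\mathbb E\alpha_if_i)^2\le4e^2\lambda L^p\,\pi_i\operatorname{Var}\alpha_i.$$
This also holds when $\pi_i>1/2$, because $(\mathbb E\alpha_if_i)^2\le2\lambda\operatorname{Var}\alpha_i$ for every $i$. Summing over the frequent atoms, with Cauchy–Schwarz and (10), we obtain
$$|\mathbb E\langle\bar X,D\beta\rangle|\le4e\sqrt{k\lambda L^p/\mu}=\frac{4e}{L\sqrt\mu}=O(\eta). \tag{12}$$

*Rare atoms.* Put $a=\mathbb E\|\gamma\|^2$. By (10) and (11), $a\le8/\mu$. For rare $i$, (7) and Hölder's inequality give
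$$\mathbb E(T_\rho\alpha_i)^2\le\pi_i^{(1-\rho^2)/(1+\rho^2)}\,\mathbb E\alpha_i^2\le e^{-L\eta/2}\,\mathbb E\alpha_i^2\le\eta\,\mathbb E\alpha_i^2.$$
Thus $\mathbb E\|T_\rho\gamma\|^2\le\eta a$, and $\mathcal E_\rho(\alpha)\ge\mathcal E_\rho(\gamma)\ge(1-\eta)a$. By (10),
$$\mu a\le\Delta_2^2+O(\eta). \tag{13}$$

Jensen's inequality and the sparsity of $\gamma$ give $\mathbb E\|T_\rho\gamma\|_1^2\le\mathbb E\|\gamma\|_1^2\le ka$. Claim 1 therefore yields
$$\mathbb E\|DT_\rho\gamma\|^2\le\big(2\eta+2\delta k/s\big)a=(b+O(\eta))\,\mu a.$$
Let $\widetilde X=\sum_{j=1}^p\rho^{-j}X_j$. Then $T_\rho\widetilde X=\bar X$ and $\mathbb E\|\widetilde X\|^2\le\rho^{-2p}=1+O(\eta)$. Hence
$$\mathbb E\langle\bar X,D\gamma\rangle=\mathbb E\langle\widetilde X,DT_\rho\gamma\rangle\le\sqrt{(b+O(\eta))\,\mu a}. \tag{14}$$

*Combining the estimates.* Insert (12) and (14) into (9), and then apply Cauchy–Schwarz and (13):
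$$1-O(\eta)\le(1+b+O(\eta))(\Delta_1^2+\mu a)\le(1+b+O(\eta))(\Delta^2+O(\eta)).$$
Since $1/(1+b)=1-\theta$, it follows that $\Delta^2\ge1-\theta-O(\eta)$. Finally, $\eta=O((k\lambda)^{1/(p+3)})$. ∎

**Proof of Lemma 2.** We add independent noise to the skeleton. Fix $0<b'<b$ and put $B=\sqrt{b'/k}\,A$. By (i), $\|B\alpha\|^2\le(b't+o(1))\|\alpha\|^2$ for $s$-sparse $\alpha$.

Let $\Xi$ be an $m\times N$ matrix with independent Gaussian entries of mean zero and variance $1/m$. For each set $S$ of $s$ indices, choose an $m\times s$ matrix $U_S$ with orthonormal columns whose span contains the columns of $A_S$.

The singular values of an $m'\times s$ standard Gaussian matrix, $m'\ge s$, all lie within $\sqrt s+y$ of $\sqrt{m'}$, except with probability $2e^{-y^2/2}$ [18, Theorem II.13]. Apply this to $\sqrt m\,\Xi_S$ and to $\sqrt m\,U_S^T\Xi_S$, with $y^2=2s\log(eN/s)+6=o(m)$. The total failure probability over all $S$ is at most $4e^{-3}<1$. We can therefore fix $\Xi$ such that, uniformly in $S$,
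$$\|\Xi_S^T\Xi_S-I\|_{\rm op}=o(1),\qquad\|U_S^T\Xi_S\|_{\rm op}=o(1). \tag{15}$$

For $s$-sparse $\alpha$ it follows that
$$\|(B+\Xi)\alpha\|^2=\|B\alpha\|^2+(1+o(1))\|\alpha\|^2.$$
On unit vectors, the right side lies between $1-o(1)$ and $1+b't+o(1)$. Since $1+b't<1+bt=(1+\delta)/(1-\delta)$, a scalar multiple $D$ of $B+\Xi$ eventually satisfies $\mathrm{RIP}(s,\delta)$.

Given $x\in\mathcal M$, take $S$ as in (ii), let $\bar A$ be the corresponding average, and put $\alpha=\mathbf 1_S/\sqrt k$. The vector
$$w=(B+\Xi)\alpha=\sqrt{b'}\,\bar A+\Xi\alpha$$
is a combination of $k$ atoms. We have $\|\bar A-x\|=o(1)$, and (15) gives $\|\Xi\alpha\|=1+o(1)$ and $\langle\bar A,\Xi\alpha\rangle=o(1)$. Therefore
$$\sigma_k(x)^2\le1-\frac{\langle x,w\rangle^2}{\|w\|^2}=1-\frac{b'}{1+b'}+o(1).$$
Letting $b'$ increase to $b$ sufficiently slowly completes the proof. ∎

**Proof of Lemma 3.** Fix $0<\varepsilon<1$. Put $R=n^2/k$, so that $R\to\infty$ and $R\le n^{3/2}$. Take
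$$N=\lceil s\exp(R^{3/5})\rceil,\qquad L=\log(N/s)=R^{3/5}+o(1),\qquad A_i=Z_i/L,$$
with $Z_i=g_ih_i^T$ as in Claim 2. Then $s\log(eN/s)=O(kR^{3/5})=o(n^2)$.

Since $\log N=O(n^{9/10})$, the chi-square tail bound gives $\max_i\|Z_i\|\le2n$ with probability tending to one. Both $n=\sqrt{kR}$ and $\sqrt s$ are $o(L\sqrt k)$. By Claim 2, with probability at least $3/4-o(1)$,
$$\|A\alpha\|\le(1+\varepsilon)\|\alpha\|_1+\varepsilon\sqrt k\,\|\alpha\|\quad\text{for all $s$-sparse }\alpha.$$
This gives (i) with $2\varepsilon$ in place of $\varepsilon$. It also shows that every average of $k$ distinct $A_i$ has norm at most $1+2\varepsilon$.

For (ii), take an $\varepsilon$-net of the unit sphere of $\mathbb R^n$ with at most $(3/\varepsilon)^n$ points, and fix two of its points $u,v$. Call an index $i$ *good* if $\langle g_i,u\rangle$ and $\langle h_i,v\rangle$ are both at least $\sqrt{(1-\varepsilon)L}$. For large $L$, this has probability at least $e^{-(1-\varepsilon/2)L}$. So, for large $n$, the number of good indices is binomial with mean at least
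$$se^{\varepsilon L/2}\ge kR=n^2\ge2k.$$
By Chernoff's bound, there are fewer than $k$ good indices with probability at most $e^{-n^2/8}$. With probability tending to one, every pair of net points therefore has $k$ good indices.

Fix an outcome with all these properties. The average $\bar A$ over $k$ good indices satisfies $\langle\bar A,uv^T\rangle\ge1-\varepsilon$, and so
$$\|\bar A-uv^T\|^2\le(1+2\varepsilon)^2-2(1-\varepsilon)+1\le10\varepsilon.$$
Every unit rank-one matrix is within $2\varepsilon$ of some such $uv^T$. Hence $A$ is a $6\sqrt\varepsilon$-skeleton for all large $n$. Let $\varepsilon\to0$ sufficiently slowly. ∎

## 5. Conclusion

For fixed $\delta$ and $t\ge2$, and $k=o(n^2)$, the best dictionary satisfying $\mathrm{RIP}(tk,\delta)$ captures a fraction $2\delta/(2\delta+t(1-\delta))+o(1)$ of the energy of rank-one matrices. No refinement of DRMP that outputs $k$ atoms of such a dictionary can therefore recover all low-rank matrices with vanishing relative error. This holds even though a rank-one matrix has only $2n-1$ degrees of freedom.

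The matching dictionaries are random and may be very large. For worst-case matrices of rank at most $r\ge2$, the lower bound on the error still applies, but we have shown it to be sharp only when $kr=o(n)$. Orders below $2k$ are not treated.

## References

[1] Tran Vu Kien, Nguyen Ngoc Minh and Nguyen Le Cuong. A development toward matching pursuit algorithm aims to reduce calculation mass in the process of the compressed sampling and errors in the signal recovery process. Journal of Science & Technology, 120 (2017), 72–77.

[2] D. Needell and J. A. Tropp. CoSaMP: Iterative signal recovery from incomplete and inaccurate samples. Appl. Comput. Harmon. Anal., 26 (2009), 301–321.

[3] N. Nguyen, D. Needell and T. Woolf. Linear convergence of stochastic iterative greedy algorithms with sparse constraints. arXiv:1407.0088 (2014).

[4] R. Giryes and D. Needell. Greedy signal space methods for incoherence and beyond. arXiv:1309.2676 (2013).

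[5] K. Lee and Y. Bresler. ADMiRA: Atomic decomposition for minimum rank approximation. IEEE Trans. Inf. Theory, 56 (2010), 4402–4416.

[6] H. Jeong and Y.-H. Kim. Sparse linear representation. arXiv:0905.1990 (2009).

[7] R. Mulayoff and T. Michaeli. On the minimal overcompleteness allowing universal sparse representation. arXiv:1804.04897 (2018).

[8] R. Gribonval and M. Nielsen. The restricted isometry property meets nonlinear approximation with redundant frames. arXiv:1102.5324 (2011).

[9] D. Elbrächter and P. Petersen. Compositional approximation can strictly outperform superpositional approximation. arXiv:2606.08727 (2026).

[10] A. E. Litvak and K. Tikhomirov. Order statistics of vectors with dependent coordinates, and the Karhunen–Loève basis. arXiv:1609.02126 (2016).

[11] M. Gao, Z. Ji and C. Liu. A correlation-gap bound for nonlinear Gaussian PCA. arXiv:2607.15035 (2026).

[12] T. T. Cai and A. Zhang. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. IEEE Trans. Inf. Theory, 60 (2014), 122–132.

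[13] E. J. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. IEEE Trans. Inf. Theory, 57 (2011), 2342–2359.

[14] R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. Probab. Theory Related Fields, 166 (2016), 1175–1194.

[15] R. Adamczak, A. E. Litvak, A. Pajor and N. Tomczak-Jaegermann. Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling. arXiv:0904.4723 (2009).

[16] S. Janson. Gaussian Hilbert Spaces. Cambridge University Press (1997).

[17] J. Kahn, G. Kalai and N. Linial. The influence of variables on Boolean functions. Proc. 29th IEEE FOCS (1988), 68–80.

[18] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland (2001), 317–366.
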